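\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{times,amsmath,amssymb,amsthm,algorithm,algorithmic,hyperref}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Optimal Asynchronous Variance Reduction for Non-Convex Optimization under Adversarial and Unbounded Delays}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the complexity of asynchronous variance reduction for a smooth non-convex sum of $n$ functions on $\R^d$ when the delays are unbounded and depend on the data. A scheduler may inspect every computation and postpone or drop its result. We ask only that some $K$ iterations, of the scheduler's choice, have delay at most $\Delta$. For smoothness $L$ and initial gap $D$, our methods reach $\E\|\nabla f\|^2\le\epsilon^2$ with
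\[
K=O\big(nq+\Delta\log n+(q\sqrt n+\Delta)LD/\epsilon^2\big).
\]
Here $q=d$ if an iteration writes one directional derivative to shared memory, and $q=1$ if it sends a vector to a server. The learning rate is $1/(3L)$, and neither $\Delta$ nor $K$ has to be known. We prove that no randomized algorithm can improve this bound once $d$ exceeds a polylogarithmic threshold.
\end{abstract}

\section{Introduction}
Large training problems are usually spread over many workers, and asynchronous methods keep fast workers from waiting for slow ones. Such methods have been developed for two architectures. With distributed memory, workers exchange whole vectors with a server \cite{agarwal,lian}. With shared memory, threads write one number at a time \cite{hogwild,lian}. In both, the basic question is how much delay a method can absorb before it needs more work than its serial counterpart.

For finite sums, the best serial methods use variance reduction. Write $\kappa=LD/\epsilon^2$. SVRG \cite{svrg} finds an $\epsilon$-stationary point with $O(n+n^{2/3}\kappa)$ component gradients \cite{allenzhu,reddi}. Recursive estimators \cite{sarah,spider,page} need $O(n+\sqrt n\,\kappa)$, which is optimal even when every component is smooth \cite{peng}.

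Huo and Huang \cite{huo} proved an $O(1/T)$ rate for asynchronous non-convex SVRG on both architectures, assuming that all delays are bounded and that the applied gradients are unbiased. Their $T$ leaves out the snapshots. Their guarantee calls for order $\kappa$ snapshots, which cost $nd\kappa$ partial derivatives. SYNTHESIS \cite{synthesis} has leading term $d\sqrt n(\Delta+1)\kappa$ for shared memory, so the maximum delay $\Delta$ multiplies the serial cost. For vector updates, Jiang, Yu and Li \cite{jiang} obtained the additive bound $O(n+(\sqrt n+\min\{\Delta,n\})\kappa)$. They allow arrival times to depend on the samples. However, $\Delta$ is still the maximum delay, it enters the learning rate, and snapshots are either awaited at no charge or assumed to finish in bounded time. Freya PAGE \cite{freya} tolerates arbitrarily slow workers by using the first results to arrive, which gives an unbiased estimate when arrival times do not depend on the samples. For SGD, rates are known in terms of the average delay \cite{cohen,koloskova} and of delay quantiles \cite{attia}, and data-dependent delays are studied in \cite{dahan}.

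This paper removes the bound on the delays and their independence from the data at the same time, at no cost in the rate. The difficulty is that a scheduler which may drop half of the results can hide half of the data from a method that takes whatever arrives. Repeating every missing computation avoids this bias, but finishing a whole mini-batch can cost order $\Delta\log n$ iterations per step. Our methods take a step when most of the batch is finished, and give the unfinished part geometrically increasing priority in later steps.

Our contributions are the following.
\begin{itemize}
\item For shared memory, we prove the rate $O(LD(d\sqrt n+\Delta)/K)$, where $K$ counts the iterations with delay at most $\Delta$, snapshots included (Theorem~\ref{thm:shared}). Nothing is assumed about the other iterations, and a single run satisfies the bound for every $\Delta$. If only coordinate derivatives are available, $\Delta$ becomes $\Delta\log(2d)$. This logarithm disappears under the bounded-delay assumption of \cite{huo}.
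\item For distributed memory, we prove the rate $O(LD(\sqrt n+\Delta)/K)$ (Theorem~\ref{thm:dist}). In particular, the maximum delay in \cite{jiang} can be replaced by the median delay, even against an adaptive scheduler.
\item We prove matching lower bounds for both architectures (Theorem~\ref{thm:lower}). Passing from bounded delays to our model costs exactly one additive term of order $\Delta\log n$.
\end{itemize}

\section{Notation}
We study the problem
\begin{equation}
\min_{x\in\R^d} f(x)=\frac1n\sum_{i=1}^n f_i(x)
\end{equation}
from the initial point $x_0=0$, and measure progress by $\|\nabla f(x)\|^2$.

An \emph{iteration} is one turn of one worker. It selects an index $i$ and one of the vectors $\nabla f_i(x)$ or $\nabla f_i(x)-\nabla f_i(x')$, at points of its choice. With distributed memory, its result is this vector, and we set $q=1$. With shared memory, it also selects a direction $\theta\in\R^d$ in advance. Its result is then the inner product of the vector with $\theta$, and we set $q=d$. The single-coordinate writes of \cite{huo,lian} correspond to coordinate directions $\theta$. Every turn counts, so waiting is not free.

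Iterations are numbered $t=1,2,\dots$ in the order in which they start. The \emph{delay} $\tau_t\in\{0,1,\dots,\infty\}$ is the number of later iterations that start before the result of iteration $t$ is delivered. A lost result has $\tau_t=\infty$. For an integer $\Delta\ge0$, let
\[
K_T(\Delta)=\#\{t\le T:\ \tau_t\le\Delta\}.
\]

\begin{assumption}\label{ass}
The problem and the scheduler satisfy the following conditions.
\begin{itemize}
\item \textbf{Bounded Gap:} $f(x_0)-\inf f\le D$.
\item \textbf{Mean-Square Smoothness:} $\frac1n\sum_i\|\nabla f_i(x)-\nabla f_i(y)\|^2\le L^2\|x-y\|^2$ for all $x,y$.
\item \textbf{Adaptive Scheduler:} Deliveries may depend on $f_1,\dots,f_n$ and on the whole past, including all sampled indices and undelivered results. They do not depend on random indices that have not yet been drawn.
\end{itemize}
\end{assumption}

The second condition holds when each $f_i$ is $L$-smooth, as in \cite{huo}, and it implies that $f$ is $L$-smooth. Throughout, $b=\lceil\sqrt n\,\rceil$ and $\kappa=LD/\epsilon^2$.

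\section{Asynchronous Variance Reduction for Shared-memory Architecture}
This section presents the method for scalar writes and bounds its rate under an arbitrary scheduler.

\subsection{Algorithm Description}
The method proceeds in rounds $s=0,1,\dots$, and round $s$ ends with the update $x_{s+1}=x_s-\eta v_s$. The vector $v_s$ approximates the recursive estimator of \cite{sarah,spider}. If $b$ divides $s$, round $s$ is a \emph{snapshot round} and requests the $n$ vectors $\frac1n\nabla f_i(x_s)$. Otherwise it is an \emph{inner round}. It then draws independent uniform indices $i_1,\dots,i_b$ and requests the $b$ vectors $\frac1b\delta_{s,l}$, where
\begin{equation}
\delta_{s,l}=\nabla f_{i_l}(x_s)-\nabla f_{i_l}(x_{s-1}).
\end{equation}

Each requested vector $y$ is split into $\mu$ \emph{tasks}, and a task is finished when $\nu$ of its results have been delivered. There are two variants, both with $\mu\nu=d$.
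\begin{itemize}
\item \textbf{Coordinate variant} ($\mu=d$, $\nu=1$). The $k$-th task has value $y_ke_k$. An iteration assigned to it writes $y_k$.
\item \textbf{Coded variant} ($\mu=1$, $\nu=d$). The only task has value $y$. If iteration $t$ is assigned to it, it writes $\ip{\theta_t}{y}$ with $\theta_t=(1,t,\dots,t^{d-1})$. Any $d$ of these directions are linearly independent, so any $d$ results determine $y$.
\end{itemize}
Unfinished tasks circulate in a queue, possibly in several copies, as described in Algorithm~\ref{alg:shared}. Reassigning unfinished work is the idea behind Write-All algorithms \cite{kanellakis,buss}, and it is used for full gradients in \cite{freya}. Erasure codes are a standard remedy for slow workers \cite{lee}. The ingredient we add is to close inner rounds early and multiply the entries that remain.

\begin{algorithm}[ht]
\caption{Shared-QueueVR}\label{alg:shared}
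\begin{algorithmic}
\STATE Open round $0$ at $x_0$.
\STATE \textbf{To open round $s$:}
\STATE \quad If $b$ divides $s$, empty the queue and set $v\leftarrow0$, $\mathrm{limit}\leftarrow0$.
\STATE \quad Otherwise replace each queue entry by four copies and set $\mathrm{limit}\leftarrow b/4$.
\STATE \quad Append one entry for each task of each vector requested by round $s$.
\STATE \textbf{When a thread starts an iteration:}
\STATE \quad Move the front entry to the back, and assign its task to the thread.
\STATE \textbf{When a result is delivered:}
\STATE \quad If its task is not in the queue, ignore it. Otherwise store it.
\STATE \quad If this finishes the task, add its value to $v$ and delete all its entries.
\STATE \quad If the queue length is at most $\mathrm{limit}$, set $v_s\leftarrow v$, $x_{s+1}\leftarrow x_s-\eta v_s$ and open round $s+1$.
\end{algorithmic}
\end{algorithm}

An iterate never changes once it is published, so threads can read it one coordinate at a time. Unlike \cite{huo}, we treat the bookkeeping operations as atomic. They can be implemented without locks by compare-and-swap \cite{herlihy}, with each mini-batch revealed only after its iterate is fixed. We count iterations in exact arithmetic, and do not charge for bookkeeping, storage or decoding.

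\subsection{Convergence Analysis}
Let $S=S_T$ be the number of rounds that have been opened when iteration $T$ starts. We first show that the scheduler cannot waste many timely iterations.

\begin{lemma}\label{lem:count}
Put $q=\mu\nu$. On every execution, for all $T$ and $\Delta$,
\begin{equation}\label{eq:count}
K_T(\Delta)\le 2nq+\Delta\ln n+S\,\big(6qb+(4+\ln\mu)\Delta\big).
\end{equation}
If all delays are at most $\Delta$, then also $T\le nq+S(3qb+\Delta)$.
\end{lemma}

Next, the scheduler's choice of which tasks stay unfinished does not spoil the descent.

\begin{theorem}\label{thm:sum}
Let Assumption~\ref{ass} hold and let $0<\eta\le1/(3L)$. Define $Z=\sum_s\|\nabla f(x_s)\|^2$, the sum being over all rounds that are ever opened. Then $\E Z\le2D/\eta$.
\end{theorem}

The output $\bar x_T$ is drawn uniformly from $x_0,\dots,x_{S-1}$.

\begin{theorem}\label{thm:shared}
Let Assumption~\ref{ass} hold and let $\eta=1/(3L)$. On every execution of Algorithm~\ref{alg:shared}, and simultaneously for all $T,\Delta$ with $K_T(\Delta)\ge4nd+2\Delta\ln n$,
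\begin{equation}\label{eq:path}
\frac1S\sum_{s=0}^{S-1}\|\nabla f(x_s)\|^2\le\frac{2Z\,(6db+(4+\ln\mu)\Delta)}{K_T(\Delta)},
\qquad\text{where }\E Z\le6LD.
\end{equation}
Hence, if $K_T(\Delta)\ge K\ge4nd+2\Delta\ln n$ almost surely, then
\begin{equation}\label{eq:rate}
\E\|\nabla f(\bar x_T)\|^2\le\frac{12LD\,(6db+(4+\ln\mu)\Delta)}{K}.
\end{equation}
If all delays are at most $\Delta$ and $T\ge2nd$, both variants satisfy $\E\|\nabla f(\bar x_T)\|^2\le12LD(3db+\Delta)/T$.
\end{theorem}

The coded variant has $\ln\mu=0$, so it reaches accuracy $\epsilon^2$ with $K=O(nd+\Delta\log n+(d\sqrt n+\Delta)\kappa)$.

To see what this means for speedup, suppose that there are $P$ threads, so that at most $P$ results are outstanding at any time. An iteration $t\le T$ with $\tau_t>\Delta$ is outstanding at $\Delta+1$ of the starts $2,\dots,T+\Delta+1$. There are therefore at most $P(T+\Delta)/(\Delta+1)$ such iterations, which gives $K_T(4P)\ge T/2$ for $T\ge4P$. Thus up to $P=d\sqrt n$ threads need only a constant factor more iterations in total than a single thread. This holds under any schedule, even if all threads but one crash.

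\section{Asynchronous Variance Reduction for Distributed-memory Architecture}
When a message carries a whole vector, neither splitting nor coding is needed.

\subsection{Algorithm Description}
Each requested vector is one task, and its first delivered result finishes it. The server keeps the queue and the workers keep no state.

\begin{algorithm}[ht]
\caption{Distributed-QueueVR}\label{alg:dist}
\begin{algorithmic}
\STATE \textbf{Server:} Run Algorithm~\ref{alg:shared} with $\mu=\nu=1$. When a worker asks for work, send it the index and the point or points of the assigned task.
\STATE \textbf{Worker:} Repeatedly ask for a task, compute its vector, and send the vector to the server.
\end{algorithmic}
\end{algorithm}

\subsection{Convergence Analysis}
The proofs of Lemma~\ref{lem:count} and Theorem~\ref{thm:sum} cover $\mu=\nu=1$, and they give the following rate.

\begin{theorem}\label{thm:dist}
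Let Assumption~\ref{ass} hold and let $\eta=1/(3L)$. If $K_T(\Delta)\ge K\ge4n+2\Delta\ln n$ almost surely, then Algorithm~\ref{alg:dist} satisfies
\begin{equation}
\E\|\nabla f(\bar x_T)\|^2\le\frac{12LD\,(6b+4\Delta)}{K}.
\end{equation}
The other two conclusions of Theorem~\ref{thm:shared} also hold, with $d$ and $\mu$ replaced by $1$.
\end{theorem}

For example, an adversary may read all messages, destroy any half of them and delay the rest by $\sqrt n$ iterations. The total number of component gradients computed is still $O(n+\sqrt n\,\kappa)$.

\section{Lower Bounds}
We now allow any randomized algorithm. Each query may depend on its random seed and on all earlier deliveries. Its output $\bar x$ may be any point, and may use every result of the first $T$ iterations that is ever delivered. Call a problem \emph{admissible} if every $f_i$ is $L$-smooth and $f(0)-\inf f\le D$.

\begin{theorem}\label{thm:lower}
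There are universal constants $c,C>0$ with the following property. Suppose that $\kappa\ge C$ and $d\ge C\ln\kappa\cdot\ln(nd\kappa(\Delta+1))$. Fix either architecture and any algorithm.
\begin{itemize}
\item[(a)] If $T\le c\,(nq+(q\sqrt n+\Delta)\kappa)$, then $\E\|\nabla f(\bar x)\|^2>\epsilon^2$ for some admissible problem and some schedule, fixed in advance, with all delays at most $\Delta$.
\item[(b)] If $K\le c\,(nq+\Delta\ln n+(q\sqrt n+\Delta)\kappa)$ and $T\ge2K$, then $\E\|\nabla f(\bar x)\|^2>\epsilon^2$ for some admissible problem and some adaptive scheduler that always has $K_T(\Delta)\ge K$.
\end{itemize}
\end{theorem}

In this range of parameters, Theorems~\ref{thm:shared}--\ref{thm:lower} show that the minimax number of timely iterations is
\[
\Theta\big(nq+\Delta\log n+(q\sqrt n+\Delta)\kappa\big).
\]
When all delays are bounded, it is the same expression without $\Delta\log n$.

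Several parts of (a) have precedents. Peng, Tang and Jia \cite{peng} proved the case $q=1$, $\Delta=0$ in unrestricted dimension. We use their idea of spreading a hidden direction weakly over all components, together with the smooth gates and bounded radial map of \cite{carmon,peng}. For a single function, Xia and Yuan \cite{xia} showed that the costs of dimension and accuracy multiply under function-value queries, and an $\Omega(\kappa)$ gradient bound is known in fixed dimension \cite{seven}. Charging one stage of a hard function to each block of delayed queries is also standard \cite{woodworth}. We give a self-contained proof, in which the stages are the leaves of a binary tree and share the same coordinates. The term $\Delta\ln n$ comes from a halving argument in the spirit of the Write-All lower bounds \cite{buss}.

\section{Conclusion}
Asynchronous variance reduction needs neither bounded delays nor delays that are independent of the data. On both architectures, the iterations with delay at most $\Delta$ yield the same rate as if there were no others, after a one-time cost of order $\Delta\log n$ that cannot be avoided. One gap remains. If only coordinate derivatives are allowed and delays are unbounded, we do not know whether the factor $\log d$ on the term $\Delta\kappa$ is necessary. It affects the order of the bound only when $\Delta$ exceeds $d\sqrt n/\log d$.

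\appendix

\section{Proof of Lemma~\ref{lem:count}}
Call an iteration \emph{timely} if its delay is at most $\Delta$. Fix a round. Let $\Phi$ be its initial queue length, and let $\phi\in(0,\Phi]$ be a lower bound on the queue length whenever one of its iterations starts. We claim that the number of timely iterations starting in this round is at most
\begin{equation}\label{eq:round}
(\nu+1)\Phi+\Delta\big(1+\ln(\Phi/\phi)\big).
\end{equation}

For each task, set aside the first $\nu$ timely iterations assigned to it in this round. This accounts for at most $\nu\Phi$ iterations. Call the remaining timely iterations \emph{surplus}.

Consider a task $j$ that has $c_j$ entries and at least one surplus iteration. Let $t$ be its $\nu$-th timely iteration in the round, let $t_j$ be its last surplus iteration, and let $\Phi_j$ be the queue length when $t_j$ starts. The first $\nu$ timely results all arrive before iteration $t+\Delta+1$ starts, so $t_j\le t+\Delta$. No entries are added during a round. Hence, between two selections of the same entry up to time $t_j$, every other entry still present at time $t_j$ is selected. The two selections are therefore at least $\Phi_j$ iterations apart. It follows that task $j$ has at most $c_j(1+\Delta/\Phi_j)$ surplus iterations.

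Number these tasks $1,2,\dots$ in decreasing order of $t_j$. When $t_j$ starts, tasks $1,\dots,j$ are all in the queue, so $\Phi_j\ge\max\{c_1+\dots+c_j,\phi\}$. Consequently
\[
\sum_j\frac{c_j}{\Phi_j}\le\int_0^\Phi\frac{du}{\max\{u,\phi\}}=1+\ln\frac\Phi\phi .
\]
Together with $\sum_jc_j\le\Phi$, this proves (\ref{eq:round}).

An inner round has $\Phi\le\mu b+4(b/4)\le2\mu b$, and we can take $\phi=b/4$. So (\ref{eq:round}) is at most $4qb+\Delta(1+\ln(8\mu))$. A snapshot round has $\Phi=\mu n$ and $\phi=1$, which gives at most $2nq+\Delta(1+\ln\mu+\ln n)$. Among the first $S$ rounds, at most $1+S/b$ are snapshot rounds. Thus
\[
K_T(\Delta)\le S\big(4qb+\Delta(1+\ln(8\mu))\big)+(1+S/b)(2nq+\Delta\ln n).
\]
Now (\ref{eq:count}) follows from $n/b\le b$, $(\ln n)/b\le2/e$ and $1+\ln8+2/e<4$.

Finally, suppose that all delays are at most $\Delta$. After $\nu\Phi$ iterations of a round, every remaining task has been assigned at least $\nu$ times. The round therefore has at most $\nu\Phi+\Delta$ iterations. Summing gives $T\le S(2qb+\Delta)+(1+S/b)nq\le nq+S(3qb+\Delta)$. \qed

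\section{Proof of Theorem~\ref{thm:sum}}
It suffices to treat schedulers under which every round closes. Indeed, fix $T$ and alter the scheduler so that every iteration from $T$ on is delivered at once. Then every round closes, and $x_0,\dots,x_{S_T-1}$ are unchanged. The general case follows by monotone convergence as $T\to\infty$. Each $x_s$ takes finitely many values, so all expectations below are finite.

As in \cite{jiang}, we compare $v_s$ with the estimator that contains all requested vectors. Let $s_0=b\lfloor s/b\rfloor$ and define
\[
\bar v_s=\nabla f(x_{s_0})+\sum_{r=s_0+1}^s\frac1b\sum_{l=1}^b\delta_{r,l},
\qquad Y_r=\frac1b\sum_{l=1}^b\|\delta_{r,l}\|^2,
\]
with $Y_r=0$ for snapshot rounds. The indices of an inner round $r$ are independent of the history up to the moment when $x_r$ is fixed. Hence $\E Y_r\le L^2\eta^2\E\|v_{r-1}\|^2$. For the same reason, the vectors $\frac1b\sum_l\delta_{r,l}-\nabla f(x_r)+\nabla f(x_{r-1})$ are martingale differences with second moments at most $\E Y_r/b$. Their sum over $s_0<r\le s$ is $\bar v_s-\nabla f(x_s)$. Each $r$ occurs for at most $b$ values of $s$, so for every integer $R$,
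\begin{equation}\label{eq:var}
\sum_{s<R}\E\|\bar v_s-\nabla f(x_s)\|^2\le\sum_{r<R}\E Y_r .
\end{equation}

A snapshot round closes with an empty queue. So $\bar v_s-v_s$ is the total value of the tasks from rounds $s_0+1,\dots,s$ that are unfinished when round $s$ closes. Such a task from round $r$ has $4^{s-r}$ entries, and the queue has at most $b/4$ entries. Thus at most $b\,4^{r-s-1}$ of the vectors $\delta_{r,l}$ have an unfinished task. The missing part of $\delta_{r,l}$ is a coordinate projection of it, and has norm at most $\|\delta_{r,l}\|$. By Cauchy--Schwarz, on every execution,
\[
\|\bar v_s-v_s\|\le\sum_{r=s_0+1}^s\frac1b\sqrt{b\,4^{r-s-1}}\sqrt{bY_r}
=\sum_{r=s_0+1}^s2^{r-s-1}\sqrt{Y_r}.
\]
The weights $2^{r-s-1}$ sum to at most one over $r\le s$, and also over $s\ge r$. Jensen's inequality therefore gives $\sum_{s<R}\|\bar v_s-v_s\|^2\le\sum_{r<R}Y_r$. Combining this with (\ref{eq:var}),
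\begin{equation}\label{eq:err}
\sum_{s<R}\E\|v_s-\nabla f(x_s)\|^2\le4\sum_{r<R}\E Y_r\le4L^2\eta^2\sum_{s<R}\E\|v_s\|^2 .
\end{equation}

Smoothness of $f$ gives the usual descent inequality \cite{page},
\[
f(x_{s+1})\le f(x_s)-\frac\eta2\|\nabla f(x_s)\|^2-\frac\eta2(1-L\eta)\|v_s\|^2+\frac\eta2\|v_s-\nabla f(x_s)\|^2 .
\]
Sum over $s<R$ and apply (\ref{eq:err}). Since $4L^2\eta^2\le4/9\le1-L\eta$, we get $\sum_{s<R}\E\|\nabla f(x_s)\|^2\le2D/\eta$. Let $R\to\infty$. \qed

\section{Proofs of Theorems~\ref{thm:shared} and~\ref{thm:dist}}
The left side of (\ref{eq:path}) is at most $Z/S$, and $\E Z\le6LD$ by Theorem~\ref{thm:sum}. If $K_T(\Delta)\ge4nq+2\Delta\ln n$, Lemma~\ref{lem:count} gives
\[
S\ge\frac{K_T(\Delta)}{2(6qb+(4+\ln\mu)\Delta)}.
\]
If all delays are at most $\Delta$ and $T\ge2nq$, it gives $S\ge T/(2(3qb+\Delta))$. Substitute these bounds into $Z/S$ and take expectations, with $q=d$ for Theorem~\ref{thm:shared} and $q=\mu=1$ for Theorem~\ref{thm:dist}. \qed

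\section{Proof of Theorem~\ref{thm:lower}}
We work with normalized problems. Suppose that each $F_i$ is $\Lambda$-smooth, that their mean $F$ has $F(0)-\inf F\le\Gamma$, and that
\begin{equation}\label{eq:scale}
4\Lambda\Gamma\le\kappa .
\end{equation}
Then $f_i(x)=\frac{4\Lambda\epsilon^2}{L}F_i\big(\frac{Lx}{2\Lambda\epsilon}\big)$ is admissible, and $\nabla f_i=2\epsilon\nabla F_i$ at corresponding points. It therefore suffices to force $\E\|\nabla F(\bar x)\|^2\ge1/2$. Below, $C_0,C_1,\dots$ are universal constants.

\subsection{Two auxiliary lemmas}
Let $\rho(w)=w/\sqrt{1+\|w\|^2}$, in any dimension. Direct differentiation shows that $w\mapsto\ip{a}{\rho(w)}$ has value and gradient bounded by $\|a\|$, and Hessian norm at most $6\|a\|$.

\begin{lemma}\label{lem:pull}
Let $\|h\|=1$, $y_h(w)=\ip{h}{\rho(w)}$ and $\alpha\ge8$. If $\|w-\alpha\nabla y_h(w)\|\le1$, then $y_h(w)>1/2$.
\end{lemma}
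\begin{proof}
Write $y=y_h(w)$, $\sigma=\sqrt{1+\|w\|^2}$ and $\zeta=w-\alpha\nabla y_h(w)$. Then
\[
\ip\zeta h=\sigma y-\alpha(1-y^2)/\sigma\ge-1,\qquad
\ip\zeta w=\|w\|^2-\alpha y/\sigma^2\le\|w\|.
\]
If $y\le0$, the second relation gives $\|w\|\le1$. Then $\sigma^2\le2$ and $y^2\le1/2$, which contradicts the first. If $0<y\le1/2$, the first relation gives $\alpha\le\frac43\sigma(1+\frac\sigma2)\le2\sigma^2$. The second then gives $\|w\|^2-1\le\|w\|$. Hence $\sigma^2<4$ and $\alpha<8$, again a contradiction.
\end{proof}

\begin{lemma}\label{lem:gauss}
Let $\xi_1,\dots,\xi_n$ be independent standard Gaussian vectors in $\R^p$, and let $u=(np)^{-1/2}\sum_i\xi_i$. Suppose that a procedure adaptively observes at most $np/1024$ numbers $\ip{\xi_{i_k}}{\varphi_k}$ and then chooses $\theta$ with $\|\theta\|\le1$. Then $\Pr(\ip u\theta\ge1/8)\le2e^{-p/2048}$.
\end{lemma}
\begin{proof}
By Gram--Schmidt, assume that each $\varphi_k$ is either zero or a unit vector orthogonal to the earlier vectors used with the same index. Given the past, the observation $\gamma_k$ has law $N(0,\|\varphi_k\|^2)$. Put
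\[
X=n^{-1/2}\sum_k\gamma_k\varphi_k,\qquad\Sigma=\frac1n\sum_k\varphi_k\varphi_k^\top .
\]
The matrix $\Sigma$ is a mean of $n$ orthogonal projections, so $\Sigma\preceq I$. Also $\operatorname{tr}\Sigma\le p/1024$. Given all observations, the unobserved parts of the $\xi_i$ are independent standard Gaussians on their subspaces. Thus $\sqrt p\,u-X$ has conditional law $N(0,I-\Sigma)$, and $\Pr(\ip{\sqrt p\,u-X}{\theta}\ge\sqrt p/16)\le e^{-p/512}$.

To bound $X$ we use the method of mixtures (see \cite{abbasi}). For fixed $\lambda$, successive conditioning gives $\E\exp(\ip\lambda X-\frac12\lambda^\top\Sigma\lambda)=1$. Integrating over $\lambda\sim N(0,I)$,
\[
1=\E\Big[\det(I+\Sigma)^{-1/2}\exp\big(\tfrac12X^\top(I+\Sigma)^{-1}X\big)\Big]\ge e^{-p/2048}\,\E e^{\|X\|^2/4}.
\]
By Markov's inequality, $\Pr(\|X\|\ge\sqrt p/16)\le e^{-p/2048}$. Adding the two probabilities proves the lemma.
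\end{proof}

\subsection{The hard function}
Fix a nondecreasing $C^2$ function $\Psi$ that equals $0$ on $(-\infty,1/4]$ and $1$ on $[1/2,\infty)$. Let $\psi(y)=\max\{8y-1,0\}^3$. Then $0\le\psi\le343$ on $[-1,1]$, and $\psi'\ge24$ on $[1/4,1]$. Define
\[
r_j=(3/2)^j,\qquad H_0=64,\qquad H_j=2H_{j-1}+375r_j,\qquad B_j=H_{j-1}+16r_j .
\]
Since $\sum_{j\ge1}r_j2^{-j}=3$, we have $H_j\le1200\cdot2^j$.

Take a complete binary tree with $N=2^\ell$ leaves, where $\ell\ge1$ and leaves have level $0$. Write $x=(z,w_1,w_1',\dots,w_\ell,w_\ell')$. Each $w_j$ and $w_j'$ has $m=\lfloor d/(4\ell)\rfloor$ coordinates, and $z$ has the remaining $p\ge d/2$. Every node of level $j$ carries functions $g_1,\dots,g_n$ and $\omega$ of $(z,w_1,\dots,w_j')$. We write $g$ for the mean of the $g_i$.

A leaf is specified by vectors $a_1,\dots,a_n\in\R^p$ with mean $u\ne0$, and it carries
\[
g_i=32+16\ip{a_i}{\rho(z)},\qquad\omega=\Psi\big(\ip{u/\|u\|}{\rho(z)}\big).
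\]
For $A\ge1$, call the leaf \emph{$A$-regular} if $1/2\le\|u\|\le2$ and all $\|a_i\|\le2A$.

A node of level $j\ge1$ is specified by two unit vectors $h,h'\in\R^m$. Their \emph{alignments} at $x$ are $y=\ip{h}{\rho(w_j/r_j)}$ and $y'=\ip{h'}{\rho(w_j'/r_j)}$. With superscripts $-$ and $+$ for the left and right children, the node carries $\omega=\Psi(y')$ and
\begin{equation}\label{eq:node}
g_i=(1-\Psi(y))\big[g_i^-+8r_j(1+y)\omega^-\big]+\Psi(y)\big[g_i^++8r_j(1+y')\omega^++B_j\big]+r_j\psi(y).
\end{equation}
The means $g$ obey the same recursion. Finally, set
\[
V_j=\frac12\|z\|^2+\sum_{k=1}^j\frac{\|w_k\|^2+\|w_k'\|^2}{2r_k},\qquad F_i=V_\ell-g_i^{\rm root}.
\]

\begin{lemma}\label{lem:hard}
Suppose that all leaves are $A$-regular. Then (i) $F(0)-\inf F\le C_1N$; (ii) each $F_i$ is $C_1A$-smooth; and (iii) $\|\nabla F(x)\|\le1$ implies $\omega^{\rm root}(x)=1$.
\end{lemma}
\begin{proof}
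(i) We show that $0\le g\le H_j$ at level $j$. This is clear at a leaf. By induction, in the recursion (\ref{eq:node}) for $g$ the first bracket lies in $[0,B_j]$ and the second in $[B_j,2B_j]$. So $0\le g\le2B_j+343r_j=H_j$. Thus $F(0)\le0$ and $F\ge-1200N$.

(ii) At each point, $g_i-g$ is a convex combination of the same differences at the children. Hence $|g_i-g|\le64A$, and $|g_i|\le1264A\,2^j$ at level $j$. Let $G_j$ and $\Lambda_j$ be the suprema of $\|\nabla g_i\|$ and $\|\nabla^2g_i\|$ over all points, indices and nodes of level $j$. Then $G_0\le32A$ and $\Lambda_0\le192A$. Rewrite (\ref{eq:node}) as
\[
g_i=(1-\Psi(y))g_i^-+\Psi(y)(g_i^++B_j)+r_j\,\chi(y,y',\omega^-,\omega^+),
\]
where $\chi$ is one fixed $C^2$ function. Its four arguments are bounded, with gradients of norm at most $C_0/r_j$ and Hessians of norm at most $C_0/r_j^2$. The weights $1-\Psi(y)$ and $\Psi(y)$ are nonnegative and sum to one, so the product rule gives
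\[
G_j\le G_{j-1}+C_2\Big(\frac{A2^j}{r_j}+1\Big),\qquad
\Lambda_j\le\Lambda_{j-1}+C_2\Big(\frac{G_{j-1}}{r_j}+\frac{A2^j}{r_j^2}+\frac1{r_j}\Big).
\]
The first recursion yields $G_j\le C_3A(4/3)^j$. The second then yields $\Lambda_j-\Lambda_{j-1}\le C_4A(8/9)^j$, which is summable. Since $V_\ell$ is $1$-smooth, (ii) follows.

(iii) We prove the following by induction on $j$: at any node of level $j$ and for any number $\beta\ge0$, if $\|\nabla(V_j-g-\beta\omega)\|\le1$ at a point, then $\omega=1$ there. At a leaf, this is Lemma~\ref{lem:pull} with $h=u/\|u\|$ and $\alpha=16\|u\|+\beta\Psi'\ge8$.

At level $j\ge1$, the block of the gradient belonging to $w_j$ is $w-\alpha\nabla y_h(w)$, where $w=w_j/r_j$ and
\[
\alpha=\frac1{r_j}\frac{\partial g}{\partial y}\ge8(1-\Psi(y))\omega^-+\psi'(y).
\]
The inequality holds because the second bracket in the recursion for $g$ is at least the first. If $y\ge1/4$, then $\alpha\ge24$. If $y<1/4$, the gradient in the variables of levels below $j$ equals $\nabla(V_{j-1}-g^--\beta^-\omega^-)$ with $\beta^-=8r_j(1+y)\ge0$. By induction $\omega^-=1$, so $\alpha\ge8$. In both cases Lemma~\ref{lem:pull} gives $y>1/2$.

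Thus $\Psi(y)=1$, and the induction hypothesis for the right child, with $\beta^+=8r_j(1+y')$, gives $\omega^+=1$. The block belonging to $w_j'$ now has the form in Lemma~\ref{lem:pull} with $\alpha=8+\beta\Psi'(y')/r_j\ge8$. So $y'>1/2$ and $\omega=1$. Taking $\beta=0$ at the root proves (iii).
\end{proof}

Number the leaves $s=1,\dots,N$ from left to right, and denote their vectors by $a_{s,i}$ and $u_s$. Let $\mathcal I_s$ consist of the following data: the leaves before $s$; the vector $h$ of each node whose left subtree lies entirely before $s$; and the vector $h'$ of each node whose whole subtree lies before $s$. A vector $h$ or $h'$ of an ancestor of $s$ is \emph{hidden} if it is not in $\mathcal I_s$. Call $x$ \emph{$s$-blind} if $\ip{u_s}{\rho(z)}<1/8$ and every hidden vector has alignment below $1/8$. The $s$-blind points form an open set.

\begin{lemma}\label{lem:blind}
There are $C^2$ functions $U_{s,i}$ and $Q_s$ on $\R^d$, determined by $\mathcal I_s$, with the following property. If $\|u_s\|\ge1/2$, then at every $s$-blind point $\omega^{\rm root}=0$ and $F_i$ equals
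\[
\tilde F_{s,i}:=V_\ell-U_{s,i}-Q_s\ip{a_{s,i}}{\rho(z)} .
\]
\end{lemma}
\begin{proof}
We climb from leaf $s$ to the root, maintaining $\omega=0$ and $g_i=U_i+Q\ip{a_{s,i}}{\rho(z)}$ at all $s$-blind points. At the leaf this holds with $U_i=32$ and $Q=16$. At each ancestor $h'$ is hidden, so $\omega=0$. If we arrive from the left child, then $h$ is hidden too. So $\Psi(y)=\psi(y)=\omega^-=0$ and $g_i=g_i^-$, and we keep $U_i$ and $Q$. If we arrive from the right child, then $\omega^+=0$, while $h$ and the whole left subtree belong to $\mathcal I_s$. We replace $Q$ by $\Psi(y)Q$ and $U_i$ by
\[
(1-\Psi(y))\big[g_i^-+8r_j(1+y)\omega^-\big]+\Psi(y)(U_i+B_j)+r_j\psi(y).\qedhere
\]
\end{proof}

\subsection{Proof of part (a)}
Draw all vectors $h,h'$ independently and uniformly from $\{\pm m^{-1/2}\}^m$. Divide the iterations into consecutive \emph{windows} of length $W$. We use two settings, in each of which the leaves are independent of one another and of the vectors $h,h'$.
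\begin{itemize}
\item \emph{Delayed setting:} $A=1$ and $W=\Delta+1$. All $a_{s,i}$ equal $u_s$, which is uniform on $\{\pm p^{-1/2}\}^p$. Results are delivered at the end of their window, so all delays are at most $\Delta$.
\item \emph{Serial setting:} $A=\sqrt n$ and $W=\lfloor nq/2048\rfloor+1$. Here $a_{s,i}=\sqrt{n/p}\,\xi_{s,i}$ with independent standard Gaussian vectors $\xi_{s,i}$. All delays are zero.
\end{itemize}
In the delayed setting all leaves are $A$-regular. In the serial setting $u_s\sim N(0,I/p)$, and chi-square tail bounds show that all leaves are $A$-regular except with probability at most $2N(n+1)e^{-p/4}$.

Suppose that $\kappa\ge8C_1^2A$, and let $N\ge2$ be the largest power of two with $4C_1^2AN\le\kappa$. By Lemma~\ref{lem:hard}, regular instances satisfy (\ref{eq:scale}). We show that $(N-1)W$ iterations do not suffice. Pad a shorter run to this length, and regard the output as a point chosen in window $N$.

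Consider the simulated run in which the iterations of window $s$ are answered using $\tilde F_{s,i}$ in place of $F_i$. A point chosen in window $s$ of this run depends only on the seed, on $\mathcal I_s$ and on leaf $s$. It is therefore independent of the at most $2\ell$ hidden vectors. By Hoeffding's inequality, each of their alignments reaches $1/8$ with probability at most $e^{-m/128}$.

In the delayed setting the point is also independent of $u_s$, so $\Pr(\ip{u_s}{\rho(z)}\ge1/8)\le e^{-p/128}$. In the serial setting, condition on the seed and on $\mathcal I_s$. Each result in window $s$ consists of $d/q$ numbers, and each number is a known quantity plus a known linear functional of one vector $\xi_{s,i}$. The point depends on at most $(W-1)d/q\le np/1024$ such numbers. Lemma~\ref{lem:gauss} gives $\Pr(\ip{u_s}{\rho(z)}\ge1/8)\le2e^{-p/2048}$.

At most $2NW$ points are chosen. So the probability that some leaf is irregular, or that some point of some window $s$ is not $s$-blind, is at most
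\[
2N(n+1)e^{-p/4}+2NW\big(2\ell e^{-m/128}+2e^{-p/2048}\big).
\]
We have $N\le\kappa$, $\ell\le\log_2\kappa$, $W\le nd+\Delta+1$ and $p\ge m=\lfloor d/(4\ell)\rfloor$. By the assumption on $d$, the probability is at most $1/2$ when $C$ is large enough.

Outside this event, Lemma~\ref{lem:blind} and induction over the iterations show that the real run coincides with the simulated one. Then $\omega^{\rm root}(\bar x)=0$, and Lemma~\ref{lem:hard}(iii) gives $\|\nabla F(\bar x)\|>1$. By averaging, some fixed regular instance has $\E\|\nabla F(\bar x)\|^2\ge1/2$. Since $N-1\ge\kappa/(16C_1^2A)$, the delayed setting proves a lower bound of order $(\Delta+1)\kappa$. The serial setting proves one of order $q\sqrt n\,\kappa$, provided that $\kappa\ge8C_1^2\sqrt n$.

It remains to prove a lower bound of order $nq$. This also covers the term $q\sqrt n\,\kappa$ when $\kappa<8C_1^2\sqrt n$. Use zero delays and
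\[
F_i(x)=\tfrac12\|x\|^2-16\sqrt{n/d}\,\ip{\xi_i}{x},\qquad\xi_i\sim N(0,I_d).
\]
Then $\nabla F(x)=x-16u$, with $u$ as in Lemma~\ref{lem:gauss} for $p=d$. Except with probability $2e^{-d/4}$ we have $1/2\le\|u\|\le2$, and then (\ref{eq:scale}) holds with $\Lambda=1$ and $\Gamma=512$. In that case $\|\nabla F(\bar x)\|\le1$ implies $\|\bar x\|\ge7$ and $\ip{u}{\bar x/\|\bar x\|}\ge3/8$. For $T\le nq/2048$, Lemma~\ref{lem:gauss} bounds the probability of this by $2e^{-d/2048}$. Averaging again gives a fixed hard instance.

The largest of $nq$, $q\sqrt n\,\kappa$ and $\Delta\kappa$ is at least a third of their sum, which proves (a).

\subsection{Proof of part (b)}
The scheduler drops all results after iteration $2K$, so only the first $2K$ iterations matter. After decreasing $c$, part (a) applied to these iterations handles every term except $\Delta\ln n$. That term is dominated by $\Delta\kappa$ if $n<4$. So assume $n\ge4$, and put $R=\lfloor\log_2n\rfloor-1\ge\frac13\log_2n$. We show that $2K\le R(\Delta+1)$ iterations do not suffice.

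Choose $i^*\in\{1,\dots,n\}$ and $\sigma\in\{\pm1\}$ independently and uniformly, and let
\[
F_i(x)=\tfrac12\|x\|^2-\sigma n\,\mathbf 1\{i=i^*\}\ip{e_1}{x}.
\]
Then $\nabla F(x)=x-\sigma e_1$, and (\ref{eq:scale}) holds with $\Lambda=1$ and $\Gamma=1/2$.

Divide the first $2K$ iterations into at most $R$ windows of length at most $\Delta+1$. Nothing is delivered inside a window. At its end, the scheduler takes a median $i_0$ of the indices queried in the window, counted with multiplicity. If $i^*<i_0$, it drops the results with index below $i_0$. If $i^*>i_0$, it drops those with index above $i_0$. If $i^*=i_0$, it drops nothing. All other results of the window are delivered. At least half of each window is delivered with delay at most $\Delta$, so $K_T(\Delta)\ge K$ on every execution.

Fix the seed. Until the first window with $i_0=i^*$, no result of component $i^*$ is delivered. Up to that time the run is determined by the outcomes of the comparisons between $i^*$ and the earlier medians. Hence at most $1+2+\dots+2^{R-1}<n/2$ values of $i^*$ ever lead to $i_0=i^*$. For all other values the output is the same for both signs $\sigma$, and the mean of $\|\bar x-\sigma e_1\|^2$ over $\sigma$ is at least $1$. So $\E\|\nabla F(\bar x)\|^2\ge1/2$ for some fixed pair $(i^*,\sigma)$. \qed

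\end{document}
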